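# The trade-off between speed and amplification of perturbations in iterative algorithms for Lipschitz pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L>1$ and $0<\varepsilon\le1/3$. We ask how many evaluations of an $L$-Lipschitz pseudocontractive mapping are needed to reach the relative residual $\varepsilon\sqrt{L^2-1}$ if perturbations of the anchor may be amplified by at most a factor $S>1$. For deterministic algorithms on infinite-dimensional Hilbert space that commute with isometries, the answer has order $1/\varepsilon+1/(\varepsilon^2\log S)$. It equals $(2+o(1))/(\varepsilon^2\log S)$ when $S\to\infty$ and $\varepsilon\log S\to0$. For algorithms with prescribed coefficients and $S=2$, we also find, up to a factor $\log(1/\varepsilon)$, the cost of keeping all iterates stable under perturbations of relative size at least $\delta$. Finally, in every infinite-dimensional smooth Banach space, the algorithm of Yao, Zhu, Kang and Liou attains under their conditions exactly those rates that are attainable with prescribed coefficients and amplification tending to one.

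*Keywords:* Pseudocontractive mapping, fixed point, perturbation, lower bound, rate of asymptotic regularity.

*2020 MSC:* 47H05, 47H09, 47J26, 65Y20.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real smooth Banach space $E$ with normalized duality mapping $J$. A mapping $T:K\to K$ is *pseudocontractive* if
$$\langle Tx-Ty,J(x-y)\rangle\le\|x-y\|^2,\qquad x,y\in K.$$
In a Hilbert space this says that $I-T$ is monotone. We write $F(T)$ for the set of fixed points of $T$.

The Mann iteration can diverge for a Lipschitz mapping of this kind [7]. Bruck [3], Schu [17], and Chidume and Udomene [8] obtained convergence by pulling the iterates towards an anchor $u$. In 2015, Yao, Zhu, Kang and Liou allowed the anchor to be inexact.

**Theorem 1.1** ([22]). *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let the bounded closed convex subsets of $K$ have the fixed point property for nonexpansive mappings. Let $T:K\to K$ be Lipschitz and pseudocontractive with $F(T)\neq\emptyset$. Suppose that $\alpha_n,\beta_n\in(0,1)$ satisfy*

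(C1) $\beta_n\to0$ *and* $\sum\beta_n=\infty$;

(C2) $\beta_n/\alpha_n\to0$ *and* $\alpha_n^2/\beta_n\to0$;

(C3) $\frac1{\beta_n}\left|\frac{1-\beta_{n-1}}{1-\beta_n}-\frac{\alpha_n\beta_{n-1}}{\alpha_{n-1}\beta_n}\right|\to0$.

*If $u_n\to u$ in $K$, then the sequence*
$$x_{n+1}=\beta_nu_n+(1-\beta_n)\big(\alpha_nTx_n+(1-\alpha_n)x_n\big)\tag{1.1}$$
*converges strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction onto $F(T)$.*

Since $Q$ is nonexpansive, the problem itself does not magnify an error in the anchor. We shall see that (1.1) inherits this property asymptotically. It is slow, however. In Hilbert spaces, the best known general bound on the residual $\|x_n-Tx_n\|$ for iterations of this form is $O(n^{-1/2})$ [4, 6, 18]. Yoon and Ryu [23] reached the optimal order $1/n$ with a different algorithm, and Lee and Kim gave the following version.

**Theorem 1.2** ([12]). *Let $B$ be a monotone $\Lambda$-Lipschitz mapping on a Euclidean space, and let $Bp=0$. An anchored extragradient algorithm with two evaluations per step produces points $z_n$ with $\|Bz_n\|\le2\Lambda\|z_0-p\|/n$.*

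This leads to the following question.

**Question 1.3.** *Can (1.1) be replaced by a faster algorithm that is equally insensitive to perturbations? If not, how much must a faster algorithm amplify them?*

The closest earlier work comes from optimization. Attia and Koren [2] proved that Nesterov's method for convex minimization is exponentially sensitive to its starting point. Chen, Jin and Yu [5] related convergence rates to sensitivity in the data. Following Ahn et al. [1], Zhang, Yang, Karbasi and He [24] studied perturbations of a prescribed size $\delta$ in convex and convex-concave problems. They gave an exponential upper bound for the sensitivity of the extragradient method, and showed that regularization restores stability at the cost of logarithmic factors. These works give no lower bound of the kind that Question 1.3 asks for.

In this paper, we answer Question 1.3 for all deterministic algorithms on Hilbert space that commute with isometries (Theorems 3.1 and 3.2). Their coefficients may depend on the observed values, even discontinuously. For example, for $1/2<\gamma<1$, the least amplification compatible with the relative residual $n^{-\gamma}\sqrt{L^2-1}$ is
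$$\exp\big((2+o(1))\,n^{2\gamma-1}\big).$$
This concerns perturbations of all sizes, however small. For algorithms with prescribed coefficients, Theorem 3.4 treats perturbations of relative size at least $\delta$ and shows that stability of all iterates has an unavoidable cost in $\log(1/\delta)$. Theorem 3.5 returns to Banach spaces and states the sense in which (1.1) under (C1)–(C3) cannot be improved.

Several ingredients have predecessors. Choosing Jacobians independently at different evaluation points is classical in the stability theory of Runge–Kutta methods (see [11]), and it is also used in [2]. We borrow the passage to polynomials and spectral measures from Nemirovsky [16], symmetrization from Minsky and Papert [15], and chains with dead zones from Woodworth and Srebro [20]. The algorithm in Theorem 3.2 is an anchored Popov scheme [19] with an averaged prediction. Its auxiliary average resembles Malitsky's [14], and its residual is estimated with the potential of [12, 23].

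## 2. Preliminaries

Throughout, $L>1$ is fixed, $\lambda=\sqrt{L^2-1}$, and $H$ is the real separable infinite-dimensional Hilbert space. A self-mapping is *admissible* if it is $L$-Lipschitz, is pseudocontractive and has a fixed point. If $A:H\to H$ is monotone and nonexpansive and has a zero, then $I-\lambda A$ is admissible. Recall that a strongly monotone Lipschitz mapping on $H$ has a zero.

**Definition 2.1.** An *$n$-step method* on $H$, $n\ge1$, is a family of arbitrary mappings $\Phi_k:H^{k+1}\to H$. Its run from the anchor $u$ is
$$x_k=\Phi_k(u,Tx_0,\dots,Tx_{k-1}),\qquad0\le k\le n.$$
The method is *invariant* if every $\Phi_k$ commutes with all surjective affine isometries of $H$. It is *linear* if $x_k=u-\sum_{j<k}c_{kj}(x_j-Tx_j)$ with prescribed real numbers $c_{kj}$.

Let $x_k'$ denote the run from $u'$. The method has *accuracy $\varepsilon$*, respectively *amplification $S$*, if
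$$\|x_n-Tx_n\|\le\varepsilon\lambda\operatorname{dist}(u,F(T)),\qquad\text{respectively}\qquad\|x_n-x_n'\|\le S\|u-u'\|,$$
for all admissible $T$ and all $u,u'$.

Linear methods are invariant, and they also make sense on Banach spaces. They include the Mann and Ishikawa iterations and (1.1) with $x_0=u_k=u$. Invariant methods also include line searches and other rules based on the inner products of the vectors $x_j-u$ and $x_j-Tx_j$.

Given real numbers $h_{kj}$, define polynomials in complex variables $\zeta=(\zeta_0,\zeta_1,\dots)$ by
$$\xi_k(\zeta)=1-\sum_{j<k}h_{kj}\zeta_j\xi_j(\zeta).\tag{2.1}$$
By induction, $\xi_k$ depends only on $\zeta_0,\dots,\zeta_{k-1}$ and is affine in each of them.

Let $g$ be the Green function of $[-1,1]$, given by $w=\cosh(g(w)+i\vartheta)$ with $g(w)\ge0$. It is even, continuous and subharmonic on $\mathbb C$, and it vanishes on $[-1,1]$. The defining formula gives
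$$\cosh g(w)=\frac{|1-w|+|1+w|}2,\qquad e^{g(w)}\le1+2|w|,\qquad\operatorname{arsinh}|\operatorname{Im}w|\le g(w)\le\frac{|\operatorname{Im}w|}{\sqrt{1-(\operatorname{Re}w)^2}},\tag{2.2}$$
where the last inequality requires $|\operatorname{Re}w|<1$.

We use three classical inequalities for a polynomial $q$ of degree at most $m$ with $|q|\le1$ on $[-1,1]$: Bernstein's $|q'(0)|\le m$, Markov's $|q'|\le m^2$ on $[-1,1]$, and the Bernstein–Walsh inequality $|q|\le e^{mg}$ on $\mathbb C$.

Four lemmas are needed.

**Lemma 2.2** ([21]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$ for large $n$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Then $a_n\to0$.*

**Lemma 2.3.** *Let $E$ be smooth, let $T:K\to K$ be admissible, and let $0\le\alpha\le1$. Then $(1-\alpha)I+\alpha T$ is $(1+\alpha^2(L+1)^2)$-Lipschitz.*

*Proof.* Put $B=I-T$. For $x,y\in K$ let $x'=x-\alpha Bx$, $y'=y-\alpha By$, $d=y'-x'$ and $w=By-Bx$. For $0\le k\le m$, the points
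$$a_k=\frac{(m-k)x+ky+x'}{m+1},\qquad b_k=\frac{(m-k)x+ky+y'}{m+1}$$
lie in $K$. They satisfy $b_k-a_k=d/(m+1)$ and $a_{k+1}-b_k=\alpha w/(m+1)$. Since $\langle Bb_k-Ba_k,Jd\rangle\ge0$, we get
$$\langle Ba_{k+1}-Ba_k,Jd\rangle\ge-\frac{\alpha(L+1)\|w\|\|d\|}{m+1}.$$
Summing over $k<m$ and letting $m\to\infty$ gives $\langle w,Jd\rangle\ge-\alpha(L+1)\|w\|\|d\|$. Hence
$$\|d\|^2=\langle y-x-\alpha w,Jd\rangle\le(1+\alpha^2(L+1)^2)\|y-x\|\|d\|.\qquad\square$$

**Lemma 2.4.** *Let $a,b>0$, and let $f$ be a polynomial with $f(0)=0$ and $|f(iy)|\le1$ for $|y|\le b$. Suppose that $|f(z)f(-\bar z)|\le G$ whenever $z=x+iy$, $0\le x\le a$ and $|y|\le b$. Then*
$$2|f'(0)|\le\Big(\frac1a+\frac4{\pi b}\Big)\log(3+4G).$$

*Proof.* The polynomial $\Psi(z)=1-2f(z)\overline{f(-\bar z)}$ maps $[-ib,ib]$ into $[-1,1]$. So the subharmonic function $v=g\circ\Psi$ vanishes on the left side of the rectangle. By (2.2), it is at most $\log(3+4G)$ on the whole rectangle. The maximum principle gives, inside the rectangle,
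$$v(x+iy)\le\Big(\frac xa+\frac2\pi\arctan\frac x{b-y}+\frac2\pi\arctan\frac x{b+y}\Big)\log(3+4G).$$
On the other hand, $\cosh v(x)\ge|\Psi(x)|=1+2|f'(0)|^2x^2+O(x^3)$. Put $y=0$, divide by $x$ and let $x\downarrow0$. $\square$

Let $D=\{z:|z|\le1,\ \operatorname{Re}z\ge0\}$. Let $\mathcal P(n,S)$ be the compact convex set of polynomials $p$ of degree at most $n$ such that
$$p(0)=1,\qquad|p(iw)|\le S\cosh^ng(w)\quad(w\in\mathbb C).$$

**Lemma 2.5.** *Let $p\in\mathcal P(n,S)$ and $|zp(z)|\le\varepsilon\le1/3$ on $D$. Then*

(i) $n\varepsilon\ge1/2$;

(ii) $n\varepsilon^2\log S\ge1/200$;

(iii) $n\varepsilon^2\log S\ge2-o(1)$ *as* $n\varepsilon\to\infty$ *and* $n\varepsilon^2\to0$.

*Proof.* Bernstein's inequality for $yp(iy)$ gives $1\le(n+1)\varepsilon$, and (i) follows.

We have $S\ge1$. From (2.2) and $\cosh t\le e^{t^2/2}$,
$$\log|p(x+iy)|\le\log S+\frac{nx^2}{2(1-y^2)},\qquad|y|<1.\tag{2.3}$$
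Apply Lemma 2.4 to $f(z)=zp(z)/\varepsilon$, bounding $|f(z)|$ by $1$ and $|f(-\bar z)|$ by (2.3). For $0<a\le b\le1/2$ we obtain
$$\frac{2a}\varepsilon\le\Big(1+\frac{4a}{\pi b}\Big)\Big(\log S+\frac{na^2}{2(1-b^2)}+\log\Big(3+\frac{8b}\varepsilon\Big)\Big).\tag{2.4}$$

For (iii), put $\tau=2/(n\varepsilon^2)$, $a=\varepsilon\tau$ and $b=Ra$, with $R\ge1$ fixed. Then $\tau\to\infty$, $b\to0$ and $na^2/2=\tau$. So (2.4) gives
$$\liminf\frac{\log S}{\tau}\ge\frac2{1+4/(\pi R)}-1.$$
Now let $R\to\infty$.

For (ii), put $t=1/(4n\varepsilon^2)$. We must show that $\log S\ge t/50$. If $t\ge10$, take $a=b=\varepsilon t$, which is at most $1/2$ by (i). Then (2.4) gives $\log S\ge0.7t-\log(3+8t)\ge t/4$.

Suppose that $t<10$. The subharmonic function $\log|p(z)|+g(iz/(3\varepsilon))$ is at most $\log S$ on $[-3i\varepsilon,3i\varepsilon]$. On the rest of $\partial D$ it is at most $0$, because there $|z|\ge3\varepsilon$ and $e^{g(iz/(3\varepsilon))}\le|z|/\varepsilon$. Therefore
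$$\log|p(x+iy)|\le\log S-\operatorname{arsinh}\frac x{3\varepsilon}\quad\text{on }D.\tag{2.5}$$
Average $\log|p|$ over the circle $|z|=\rho$, where $\rho=\varepsilon t/4\le\min\{3\varepsilon,1/2\}$. On the right half use (2.5) and $\operatorname{arsinh}s\ge0.88s$ for $0\le s\le1$. On the left half use (2.3). Since $\log|p(0)|=0$,
$$\log S\ge\frac{0.88\rho}{3\pi\varepsilon}-\frac{n\rho^2}6\ge\frac t4\Big(\frac1{11}-\frac1{96}\Big)\ge\frac t{50}.\qquad\square$$

## 3. Main Results

**Theorem 3.1.** *Suppose that an invariant $n$-step method on $H$ has accuracy $\varepsilon\le1/3$ and amplification $S$. Then*
$$n\ge\frac1{2\varepsilon}\qquad\text{and}\qquad\log S\ge\frac1{200\,n\varepsilon^2}.$$
*Moreover, $\log S\ge(2-o(1))/(n\varepsilon^2)$ as $n\varepsilon\to\infty$ and $n\varepsilon^2\to0$.*

*Proof.* Fix interior points $z_1,\dots,z_d$ of $D$. We claim that for every probability vector $\nu$ there is $p\in\mathcal P(n,S)$ with
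$$\sum_{r=1}^d\nu_r|z_rp(z_r)|^2\le\varepsilon^2.\tag{3.1}$$
The left side is convex in $p$ and linear in $\nu$. The minimax theorem then gives one $p$ with $|z_rp(z_r)|\le\varepsilon$ for all $r$. By compactness, one $p$ works on all of $D$, and Lemma 2.5 finishes the proof. It remains to prove (3.1).

*Step 1. A reference run.* Choose $0<\eta<1/4$ with $\operatorname{Re}z_r\ge\eta$ and $|z_r|\le1-\eta$ for all $r$. Write $H=\mathbb C^d\oplus Y\oplus H'$ as a real Hilbert space, where $Y=\mathbb C$. Let $P$ be the orthogonal projection onto $Y$, and let $e_0,e_1,\dots$ be orthonormal in $H'$. Let $A_0$ act as $\operatorname{diag}(z_r)$ on $\mathbb C^d$ and as $\eta I$ on $Y\oplus H'$.

Run the method from $u=(\sqrt{\nu_r})_r\in\mathbb C^d$, and answer its requests as follows. When it asks for a new point $y_k$, choose $0<\rho_k\le\eta$ smaller than the distances from $y_k$ to $y_0,\dots,y_{k-1}$. Put
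$$\phi_k(x)=\frac\eta{4n}\big(\rho_k-\|(I-P)(x-y_k)\|\big)_+,\qquad v_k=A_0y_k+\sum_{j\le k}\phi_j(y_k)e_j,$$
and return $y_k-\lambda v_k$. A repeated point receives its earlier answer. Let $y_0,\dots,y_{m-1}$ be the distinct points requested, so $m\le n$, and let $y_m$ be the output.

By invariance, each value of $\Phi_k$ is fixed by the reflection in the affine hull of its arguments. It therefore lies in this hull, and so
$$y_k=u-\sum_{j<k}h_{kj}v_j,\qquad0\le k\le m,\tag{3.2}$$
for some real $h_{kj}$. Inductively, $y_k\in\mathbb C^d\oplus\operatorname{span}\{e_j:j<k\}$. Consequently $Py_k=0$, and $\phi_j(y_k)=0$ for $j>k$. The vectors $v_k$ are orthogonal to $Y$, and they are linearly independent because $\phi_k(y_k)>0$.

Thus we have constructed the run for $I-\lambda A_1$, where $A_1=A_0+\sum_j\phi_je_j$. The added sum is $\eta/4$-Lipschitz and has norm at most $\eta^2/4$. Hence $A_1$ is a strongly monotone strict contraction whose zero has norm at most $\eta$.

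Define $\xi_k$ by (2.1), and put $p_\eta(z)=\xi_m(z,\dots,z)$. By (3.2), the $r$th coordinate of $y_m$ is $\sqrt{\nu_r}\,p_\eta(z_r)$. The accuracy assumption gives
$$\sum_r\nu_r|z_rp_\eta(z_r)|^2\le\|A_1y_m\|^2\le\varepsilon^2(1+\eta)^2.\tag{3.3}$$

*Step 2. A perturbed run.* We show that
$$|\xi_m(\zeta)|\le S\quad\text{if }\zeta_k=\eta+is_k,\ \ s_k\in[-1+2\eta,1-2\eta].\tag{3.4}$$
The polynomials $\xi_k$ are nonzero, so by continuity we may assume that all the numbers $\xi_k=\xi_k(\zeta)$ are nonzero. We regard them as vectors of $Y$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and satisfies $|r\chi'(r)|\le\eta/4$. By taking a slowly varying function of $\log r$, we can make its support so small that the terms of the sum in
$$A_2x=A_1x+\sum_{k<m}is_k\,\chi(\|x-y_k\|)\,Px$$
have disjoint supports. At each point, the derivative of this sum is within $\eta/4$ of $isP$ for some real $s$ with $|s|\le1-2\eta$. The operator $A_0+isP$ is $\eta$-strongly monotone and has norm at most $1-\eta$. Hence $A_2$ is $\eta/2$-strongly monotone and $(1-\eta/2)$-Lipschitz. Also $A_2y_k=v_k$.

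Let $R$ be the real linear operator with $Rv_k=\zeta_k\xi_k\in Y$ that vanishes on the orthogonal complement of the $v_k$. Then $X=R-R^*$ is skew-adjoint and $Xv_k=\zeta_k\xi_k$. Let $e$ be the vector $1\in Y$, and consider the isometries
$$V_tx=u+te+\exp(tX)(x-u).$$
By (3.2) and (2.1), as $t\downarrow0$,
$$V_ty_k=y_k+t\xi_k+O(t^2),\qquad0\le k\le m.\tag{3.5}$$
The functions $\phi_j$ do not depend on the $Y$-component. So, for $k<m$,
$$A_2V_ty_k=v_k+t\zeta_k\xi_k+O(t^2)=\exp(tX)v_k+O(t^2).$$
For small $t$, the $2m$ points $y_k$ and $V_ty_k$, $k<m$, have mutual distances at least $ct$ for some $c>0$. Put
$$A_3x=A_2x+\sum_{k<m}\Big(1-\frac{\|x-V_ty_k\|}{ct}\Big)_+\big(\exp(tX)v_k-A_2V_ty_k\big).$$
The correction has Lipschitz constant $O(t)$. Thus $A_3$ is a strongly monotone strict contraction for small $t$, and $T=I-\lambda A_3$ is admissible.

By construction, $Ty_k=y_k-\lambda v_k$ and $TV_ty_k=V_tTy_k$ for $k<m$. The run for $T$ from $u$ therefore has output $y_m$. By invariance, the run from $V_tu=u+te$ has output $V_ty_m$. Hence $\|V_ty_m-y_m\|\le St$, and (3.5) yields (3.4).

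*Step 3. Symmetrization.* Since $\xi_m$ is affine in each variable, for $w\in\mathbb C$ we have
$$p_\eta\big(\eta+i(1-2\eta)w\big)=\sum_{\sigma\in\{\pm1\}^m}\ \prod_{k<m}\frac{1+\sigma_kw}2\ \xi_m\big((\eta+i(1-2\eta)\sigma_k)_k\big).$$
By (3.4) and (2.2), the modulus of this is at most $S\cosh^ng(w)$. As $\eta\to0$, a subsequence of the $p_\eta$ therefore converges to some $p\in\mathcal P(n,S)$. Now (3.3) gives (3.1). $\square$

Next we show that the constant $2$ is attained. Let
$$0<\alpha\le\frac1{4(L+1)},\qquad\mu=2\alpha(L+1).$$
Given anchors $u_k\in K$, put $x_0=q_0=z_0=u_0$ and
$$\begin{cases}
\hat x_k=x_k+\dfrac{\mu^2}{1+\mu}(q_k-x_k)+\alpha(1+\mu)(Tx_k-x_k),\qquad\hat q_k=\dfrac{q_k+\mu x_k}{1+\mu},\\[3mm]
x_{k+1}=\dfrac{u_{k+1}+(k+1)\hat x_k}{k+2},\qquad q_{k+1}=\dfrac{u_{k+1}+(k+1)\hat q_k}{k+2},\qquad z_{k+1}=\dfrac{\hat x_k+\mu\hat q_k}{1+\mu}.
\end{cases}\tag{3.6}$$
All of these are convex combinations, since $\mu\le1/2$ and $\alpha\le1/8$. With constant anchors and output $z_n$, this is a linear $n$-step method.

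**Theorem 3.2.** *Let $K$ be a closed convex subset of a Hilbert space, and let $T:K\to K$ be admissible.*

(i) *If $u_k=u$ for all $k$, then $\|z_n-Tz_n\|\le\frac2{n\alpha}\operatorname{dist}(u,F(T))$.*

(ii) *For any two sequences of anchors,*
$$\|z_n-z_n'\|\le\exp\Big(\frac{n\alpha^2\lambda^2}2\cdot\frac{1+\mu}{1-\mu}\Big)\max_{k<n}\|u_k-u_k'\|.$$
*The same bound, multiplied by $\sqrt{1+\mu}$, holds for $\|x_k-x_k'\|$ when $k<n$.*

*Proof.* Put $B=I-T$ and
$$W_k=(k+1)Bx_k,\qquad P_k=\frac{\mu(k+1)}{\alpha(1+\mu)}(q_k-x_k),\qquad Y_k=u_k+kz_k=(k+1)\frac{x_k+\mu q_k}{1+\mu}.$$
Then $P_0=0$, and (3.6) becomes
$$(k+1)x_k=Y_k-\alpha P_k,\qquad(k+1)z_{k+1}=Y_k-\alpha W_k,\qquad P_{k+1}=(1-\mu)P_k+\mu W_k.\tag{3.7}$$

(i) Translate so that $u=0$. Put $a_k=kBz_k$ and $V_k=\frac\alpha2\|a_k\|^2+\langle a_k,z_k\rangle$. By (3.7),
$$k(z_{k+1}-z_k)=-z_{k+1}-\alpha W_k,\qquad(k+1)(z_{k+1}-z_k)=-z_k-\alpha W_k.$$
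Substituting these into $k(k+1)\langle Bz_{k+1}-Bz_k,z_{k+1}-z_k\rangle\ge0$ gives
$$V_{k+1}-V_k\le\frac\alpha2\big(\|e_k\|^2-\|f_k\|^2\big),\qquad e_k=a_{k+1}-W_k,\quad f_k=W_k-a_k.$$
Let $d_k=W_k-P_k$. Since $(k+1)(x_k-z_{k+1})=\alpha d_k$, we have $\|e_k\|\le\frac\mu2\|d_k\|$. Also $d_k=f_k+e_{k-1}+(1-\mu)d_{k-1}$, with $d_{-1}=e_{-1}=0$. Hence
$$\|d_k\|\le\|f_k\|+(1-\mu/2)\|d_{k-1}\|.$$
Minkowski's inequality now gives
$$\sum_{k<n}\|e_k\|^2\le\frac{\mu^2}4\sum_{k<n}\|d_k\|^2\le\sum_{k<n}\|f_k\|^2.$$
So $V_n\le V_0=0$. For $p\in F(T)$, monotonicity yields $\frac\alpha2\|a_n\|^2\le-\langle a_n,z_n\rangle\le\|a_n\|\|p\|$, which proves (i).

(ii) In this part, the letters denote differences between the two runs. They still satisfy (3.7). With $X=Y_k-\alpha P_k$, the assumptions on $T$ give
$$\langle W_k,X\rangle\ge0,\qquad\|W_k\|^2\le\lambda^2\|X\|^2+2\langle W_k,X\rangle.$$
Use the norm $|(Y,P)|^2=\|Y\|^2+\frac{\alpha^2}{\mu(1-\mu)}\|P\|^2$. The Cauchy–Schwarz inequality gives $\|X\|^2\le(1+\mu)|(Y_k,P_k)|^2$. Expanding the squares and using $\alpha\le1-\mu$, we get
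$$\begin{aligned}
|((k+1)z_{k+1},P_{k+1})|^2&\le|(Y_k,P_k)|^2-2\alpha\langle W_k,X\rangle+\frac{\alpha^2}{1-\mu}\|W_k\|^2\\
&\le\varrho^2|(Y_k,P_k)|^2,\qquad\text{where }\varrho^2=1+\alpha^2\lambda^2\frac{1+\mu}{1-\mu}.
\end{aligned}$$
By induction, $|(Y_k,P_k)|\le(k+1)\varrho^k\max_{j\le k}\|u_j\|$. Both assertions follow. $\square$

**Corollary 3.3.** *Let $N(\varepsilon,S)$ be the least $n$ for which some invariant $n$-step method on $H$ has accuracy $\varepsilon$ and amplification $S$. For $0<\varepsilon\le1/3$ and $S>1$,*
$$N(\varepsilon,S)\asymp\frac1\varepsilon+\frac1{\varepsilon^2\log S},$$
*with constants depending only on $L$. If $S\to\infty$ and $\varepsilon\log S\to0$, then*
$$N(\varepsilon,S)=\frac{2+o(1)}{\varepsilon^2\log S}.$$

*Proof.* If $n\varepsilon\ge8(L+1)/\lambda$, we may take $\alpha=2/(n\varepsilon\lambda)$ in Theorem 3.2. This gives accuracy $\varepsilon$ and amplification
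$$\exp\Big(\frac2{n\varepsilon^2}\cdot\frac{1+\mu}{1-\mu}\Big)\le\exp\frac6{n\varepsilon^2}.$$
Together with Theorem 3.1, this proves the first assertion. In the limiting regime, any $n$ of order $1/(\varepsilon^2\log S)$ satisfies $n\varepsilon\to\infty$ and $n\varepsilon^2\to0$. Then $\mu\to0$, and the last part of Theorem 3.1 applies. $\square$

The perturbations in the proof of Theorem 3.1 may be extremely small. We now ask what is gained by ignoring the small ones. Call a method *$(S,\delta)$-stable* if, for every admissible $T$,
$$\max_{k\le n}\|x_k-x_k'\|\le S\|u-u'\|\quad\text{whenever}\quad\|u-u'\|\ge\delta\operatorname{dist}(u,F(T)).$$

**Theorem 3.4.** *Let $0<\varepsilon\le1/3$, $0<\delta<1$ and $S\ge2$.*

(i) *Every $(S,\delta)$-stable linear $n$-step method on $H$ with accuracy $\varepsilon$ satisfies*
$$n\ge c\min\Big\{\frac1{\varepsilon^2\log S},\ \frac{\log(1/\delta)}{\varepsilon\log(S/\varepsilon)}\Big\},$$
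*where $c>0$ is an absolute constant.*

(ii) *There is a $(2,\delta)$-stable linear method with accuracy $\varepsilon$ and*
$$n\le C_L\min\Big\{\frac1{\varepsilon^2},\ \frac1\varepsilon\log\frac1{\varepsilon\delta}\Big\}.$$

*Proof.* (i) For $T=I-\lambda A$, write the method as $x_k=u-\sum_{j<k}h_{kj}Ax_j$. Define $\xi_k$ by (2.1), and put $p_k(z)=\xi_k(z,\dots,z)$. A mapping $A$ on a Euclidean space is extended to $H$ by the identity on the orthogonal complement.

Taking for $A$ multiplication by $z$ on $\mathbb C$ shows that $|p_k(z)|\le S$ and $|zp_n(z)|\le\varepsilon$ on $D$. As before, $n\varepsilon\ge1/2$. Put $M=100nS$ and $\eta=M^{-2}$. Markov's inequality on $[0,1]$ gives
$$|p_k(\eta)-1|\le2n^2S\eta\le1/100.\tag{3.8}$$

*Step 1. Choice of a scale.* For $0\le l\le n$, let $\mathcal A_l$ consist of the mappings on Euclidean spaces that vanish at $0$, are $(\eta-lM^{-3})$-strongly monotone, and are $(\frac12+lM^{-3})$-Lipschitz. These classes increase with $l$. They are closed under finite direct sums and under the rescalings $A\mapsto aA(\cdot/a)$, $a>0$.

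Put $r_l=M^{-23l}$. Join $j,k\in\{0,\dots,n-1\}$ by an edge if $\|x_j-x_k\|\le r_l\|u\|$ for all $A\in\mathcal A_l$ and all $u$. Let $\pi_l$ be the partition into connected components. Then $\pi_{l+1}$ refines $\pi_l$. Let
$$\kappa=\min\Big\{n,\ \Big\lfloor\frac{\log(1/\delta)}{23\log M}\Big\rfloor\Big\},$$
and assume for now that $\kappa\ge1$. Fix $l<\kappa$ with $|\pi_{l+1}|-|\pi_l|\le n/\kappa$. Then $r_{l+1}\ge\delta$. Write $C(j)$ for the part of $\pi_l$ containing $j$.

*Step 2. Different parts can see different mappings.* For $C\in\pi_l$, let $B_C$ and $B_C'$ be monotone $\frac18$-Lipschitz mappings on a Euclidean space. Assume that they vanish at $0$ and that $\|B_Cw-B_C'w\|\le M^{-8}$ for $\|w\|\le2S$. For a unit vector $w_0$ put
$$w_k=w_0-\sum_{j<k}h_{kj}\big(\eta w_j+B_{C(j)}w_j\big),$$
and define $w_k'$ in the same way from $w_0$ and the $B_C'$. We claim that
$$\|w_n\|\le S,\qquad\|w_n-w_n'\|\le M^{-4},\qquad\|w_j'-w_k'\|\le M^{-18}\ \text{ if $j,k$ lie in one part of }\pi_{l+1}.\tag{3.9}$$

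Indices in different parts of $\pi_l$ are not joined by an edge. Take a mapping that witnesses this for each such pair, rescale its anchor to norm $1/n$, and form the direct sum. We obtain $A\in\mathcal A_l$ and $\|u\|\le1$ whose run $y_k$ satisfies $\|y_j-y_k\|>r_l/n$ whenever $C(j)\ne C(k)$. Put $\rho=r_lM^{-4}$, $\tau=4\rho M^{-5}$ and
$$\chi_C(y)=\Big(1-\frac{2n}{r_l}\min_{k\in C}\|y-y_k\|\Big)_+,\qquad\psi(t)=\min\{1,2|t|/\tau\}.$$
At each point, at most one $\chi_C$ is nonzero. Let $\Pi_R$ be the projection onto the ball of radius $R$ about $0$. For real $t$, define
$$\mathbf A(y,t,\rho w)=\Big(Ay,\ \eta t,\ \rho\Big[\eta w+\frac{w-\Pi_Sw}4+\sum_C\chi_C(y)\big((1-\psi(t))B_C+\psi(t)B_C'\big)\Pi_{2S}w\Big]\Big).$$

For fixed $(y,t)$, the bracket is $\frac12$-Lipschitz and $\eta$-strongly monotone in $w$. Indeed, its last two terms are monotone on the ball of radius $2S$. Outside that ball, the derivative of $(w-\Pi_Sw)/4$ is at least $I/8$, which compensates for the $\frac18$-Lipschitz sum.

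For fixed $w$, the third component has Lipschitz constant at most $\rho nS/r_l$ in $y$ and $2\rho M^{-8}/\tau$ in $t$. These add up to less than $M^{-3}$. Hence $\mathbf A\in\mathcal A_{l+1}$.

Consider the runs for $\mathbf A$ from
$$(u,0,0),\qquad(u,\tau,0),\qquad(u,0,\rho w_0),\qquad(u,\tau,\rho w_0).$$
These anchors have norm at most $2$ and mutual distances at least $\tau\ge2\delta$, so stability applies to every pair. The first component of each run is $y_k$. The second is $0$ or $p_k(\eta)\tau$, and $\psi$ takes the values $0$ and $1$ there, by (3.8).

The third component vanishes in the first two runs, so it has norm at most $S\rho$ in the last two. The projections are therefore inactive, and these components equal $\rho w_k$ and $\rho w_k'$. Stability gives $\rho\|w_n-w_n'\|\le S\tau$. Within a part of $\pi_{l+1}$, the definition of the edges gives $\rho\|w_j'-w_k'\|\le2nr_{l+1}$. This proves (3.9).

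*Step 3. Reduction of the degree.* Let $\Omega$ be a union of parts of $\pi_l$ that consists of $m$ parts of $\pi_{l+1}$. Fix $s_C\in[-1,1]$ for the parts $C$ outside $\Omega$, and put $s_C=s$ for $C\subset\Omega$. Define
$$\varphi(s)=\xi_n\big((\eta+is_{C(j)}/24)_j\big).$$
Step 2 with $B_C=B_C'=is_C/24$ on $\mathbb C$ shows that $|\varphi|\le S$ on $[-1,1]$. We claim that
$$\varphi\text{ is within $M^{-2}$ on $[-1,1]$ of a polynomial of degree at most }m.\tag{3.10}$$

Work in $\mathbb C^{n+1}$ with basis $e_0,\dots,e_n$, and let $w_0=e_0$. For $0\le d<n$, let $P_d$ be the projection onto the coordinates $d,d+1$. Let $N_d$ interchange these two coordinates and annihilate the others. Put
$$G=\frac12\sum_dN_d,\qquad\theta(w)=w\min\{1,M^{-18}/\|w\|\}^{1/2},\qquad\theta(0)=0.$$
Outside $\Omega$ take $B_C=B_C'=is_C/24$. For $C\subset\Omega$ take $B_C=iG/24$ and
$$B_C'w=\frac1{48}\sum_d\Big[iN_d\big(P_dw-\theta(P_dw)\big)+2\theta(P_dw)\Big].\tag{3.11}$$

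Away from one sphere, the derivative of $\theta$ is symmetric, with eigenvalues in an interval $[a/2,a]$ where $a\le1$. Hence $(2-iN_d)\theta(P_dw)$ is monotone in $w$. Since $iN_d$ is skew, $B_C'$ is monotone. Each bracket in (3.11) is $3$-Lipschitz, and brackets whose indices have the same parity act on orthogonal subspaces. So $B_C'$ is $\frac18$-Lipschitz. Finally, $\|B_C'w-B_Cw\|\le nM^{-9}\sqrt{2S}\le M^{-8}$ for $\|w\|\le2S$. Thus (3.9) applies.

Let $Z_d$ be the complex span of $e_0,\dots,e_d$. Let $m_k$ be the number of parts of $\pi_{l+1}$ in $\Omega$ whose least element is below $k$. We prove by induction that $w_k'\in Z_{m_k}$. It suffices to show that $B_{C(j)}'w_j'\in Z_{m_{j+1}}$ once the assertion is known up to $j$.

This is clear for $j\notin\Omega$. For $j\in\Omega$, let $j_0$ be the least element of its part of $\pi_{l+1}$. If $d>m_{j_0}$, then $P_dw_{j_0}'=0$, so $\|P_dw_j'\|\le M^{-18}$ by (3.9). The $d$th bracket is then $2P_dw_j'\in Z_{m_j}$. The other brackets lie in $Z_{m_{j_0}+1}\subset Z_{m_{j+1}}$. This completes the induction, and $w_n'\in Z_m$.

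Expand $\varphi=\sum_{d\le n}a_dU_d$ in Chebyshev polynomials of the second kind. Their recurrence gives $U_d(G)e_0=e_d$, so $w_n=\varphi(G)e_0=\sum a_de_d$. By (3.9), $\sum_{d>m}|a_d|^2\le M^{-8}$. Since $|U_d|\le d+1$ on $[-1,1]$ and $(n+1)^{3/2}\le M^2$, (3.10) follows.

*Step 4. Conclusion.* If a part $C$ of $\pi_l$ does not split in $\pi_{l+1}$, then (3.10) holds for $\Omega=C$ with $m=1$. Replacing the dependence on $s_C$ by linear interpolation between $\pm1$ therefore causes an error of at most $2M^{-2}$. Do this for all unsplit parts in turn. The errors add, because the interpolation weights are convex.

Then apply (3.10) to the union of the parts that split. This union consists of $m\le2n/\kappa$ parts of $\pi_{l+1}$. We obtain
$$|p_n(\eta+is/24)-q(s)|\le(2n+1)M^{-2}\le1/M,\qquad-1\le s\le1,$$
where
$$q(s)=\sum_\sigma q_\sigma(s)\prod_{C\text{ unsplit}}\frac{1+\sigma_Cs}2.$$
Here $\sigma$ runs over all choices of signs, $\deg q_\sigma\le m$, and $|q_\sigma|\le2S$ on $[-1,1]$. By (3.8), the accuracy bound and the Bernstein–Walsh inequality,
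$$|q(0)|\ge\tfrac12,\qquad|sq(s)|\le25\varepsilon\ \text{ on }[-1,1],\qquad|q(w)|\le2Se^{mg(w)}\cosh^ng(w).$$

Let $t=C_0\log S$, where the absolute constant $C_0$ is so large that $t\ge1$ and $\log(7t^2S^2)\le t/150$. If $\varepsilon t\le1/2$, apply Lemma 2.4 to $f(z)=zq(iz)/(25\varepsilon)$ with $a=b=\varepsilon t$. For $|\operatorname{Re}z|,|\operatorname{Im}z|\le a$ we have $g(iz)\le2a$, so $|f(z)|\le tS\exp(2na^2+2ma)$. The lemma gives
$$\frac t{75}\le\log(7t^2S^2)+4n\varepsilon^2t^2+4m\varepsilon t,$$
and hence
$$n\varepsilon^2t+\frac{2n\varepsilon}\kappa\ge\frac1{600}.$$
If $\varepsilon t>1/2$, the last inequality holds because $n\varepsilon\ge1/2$.

So either $n\ge c/(\varepsilon^2\log S)$ or $n\varepsilon\ge c\kappa$. The second alternative is also true in the omitted case $\kappa=0$. If it holds with $\kappa=n$, then $\varepsilon\ge c$, and the first alternative holds with a smaller constant. If it holds with $\kappa<n$, then together with $n\varepsilon\ge1/2$ it gives $n\varepsilon\ge c'\log(1/\delta)/\log M$. Finally, we may assume $n\le\varepsilon^{-2}$, and then $\log M=O(\log(S/\varepsilon))$. This proves (i).

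(ii) The bound $C_L\varepsilon^{-2}$ follows from Theorem 3.2. For the other bound we use inexact resolvents, as in [9, 24].

Put $\alpha=1/(4L)$. Let $Rx$ be the fixed point of the contraction $y\mapsto(1-\alpha)x+\alpha Ty$, and let $R_kx$ be its $k$th iterate starting at $x$. The resolvent $R$ is nonexpansive, $F(R)=F(T)$, and $\|x-Tx\|\le5L\|x-Rx\|$. Each $R_k$ is $\frac43$-Lipschitz, and $\|R_kx-Rx\|\le2\cdot4^{-k}\|x-p\|$ for $p\in F(T)$.

Write $\Delta=\operatorname{dist}(u,F(T))$. The Halpern iterates
$$v_0=u,\qquad v_{j+1}=\frac{u+(j+1)Rv_j}{j+2}$$
are nonexpansive in $u$ and satisfy $\|v_m-Rv_m\|\le2\Delta/(m+1)$ by [13]. Replacing $R$ by $R_k$ moves $v_0,\dots,v_m$ by at most $((1+2\cdot4^{-k})^m-1)\Delta$. For some $k=O(\log(2m/\delta))$, this is at most $\min\{\delta/10,1/m\}\Delta$.

So $m=O_L(1/\varepsilon)$ gives accuracy $\varepsilon$ with $n=mk$ evaluations. If $\|u-u'\|\ge\delta\Delta$, the outer iterates of the two runs differ by at most $1.3\|u-u'\|$. The inner iterates then differ by at most $2\|u-u'\|$. $\square$

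We now return to the algorithm (1.1).

**Theorem 3.5.** *Let $E$ be a smooth Banach space. If* (C1) *and* (C2) *hold, there are numbers $S_n\to1$, depending only on $L$ and the parameters, such that any two runs of (1.1) for an admissible $T:K\to K$ satisfy*
$$\|x_n-x_n'\|\le S_n\max\Big\{\|x_0-x_0'\|,\ \max_{k<n}\|u_k-u_k'\|\Big\}.$$
*If $E$ is also infinite-dimensional, the following are equivalent for a positive sequence $\{\varepsilon_n\}$.*

(a) $\sqrt n\,\varepsilon_n\to\infty$.

(b) *There are parameters satisfying* (C1)–(C3) *such that, for all large $n$, the $n$th iterate of (1.1) with $x_0=u_k=u$ has accuracy $\varepsilon_n$ on every closed convex $K\subset E$.*

(c) *For all large $n$, there are linear $n$-step methods that have accuracy $\varepsilon_n$ and amplification $1+o(1)$, uniformly over the finite-dimensional subspaces of $E$.*

*Proof.* Put $\omega_n=\alpha_n^2(L+1)^2=o(\beta_n)$. By Lemma 2.3, we can take $S_0=1$ and $S_{n+1}=\beta_n+(1-\beta_n)(1+\omega_n)S_n$. Then
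$$0\le S_{n+1}-1\le(1-\beta_n+\omega_n)(S_n-1)+\omega_n,$$
and Lemma 2.2 gives $S_n\to1$. In particular, (b) implies (c).

Assume (c). Let $A$ be a strongly monotone strict contraction on a Euclidean space. Then $I-\lambda A$ has Lipschitz constant less than $L$, and $I-sA$ is a strict contraction for some $s>0$. Both properties persist in every norm close enough to the Euclidean one, so $I-\lambda A$ is admissible in such a norm.

By Dvoretzky's theorem [10], $E$ contains subspaces of every finite dimension that are arbitrarily close to Euclidean. The bounds in (c) therefore hold for all these mappings in the Euclidean norm. The proof of Theorem 3.1 tests the method only on $A_1$ and $A_3$. These are strongly monotone strict contractions that preserve a finite-dimensional subspace containing the anchors. Hence, for each large $n$, either $\varepsilon_n>1/3$ or $n\varepsilon_n^2\log(1+o(1))\ge1/200$. This gives (a).

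Assume (a). Put $m_n=\max\{1,\inf_{k\ge n}(\sqrt k\,\varepsilon_k)^{1/2}\}$ and
$$t_0=1,\qquad t_{n+1}=\min\Big\{m_{n+1},\ t_n\Big(\frac{n+3}{n+2}\Big)^{1/4}\Big\},\qquad\alpha_n=\frac1{\sqrt{n+2}},\qquad\beta_n=\frac{t_n}{n+2}.$$
Then $t_n\uparrow\infty$, $t_n\le(n+2)^{1/4}$ and $t_n=o(\sqrt n\,\varepsilon_n)$. Consecutive terms of each of $\alpha_n$, $\beta_n$ and $1-\beta_n$ have ratio $1+O(1/n)$, and $1/n=o(\beta_n)$. So (C1)–(C3) hold.

Let $p\in F(T)$, $\Delta=\|u-p\|$, $a_n=(1-\beta_n)\alpha_n$ and $d_n=\|x_{n+1}-x_n\|$. Below, $C$ depends only on $L$ and the parameters. Comparison with the constant run at $p$ gives $\|x_n-u\|\le C\Delta$. By (1.1),
$$a_n\|x_n-Tx_n\|\le d_n+C\beta_n\Delta.\tag{3.12}$$
Lemma 2.3 and (3.12) give
$$\begin{aligned}
d_{n+1}&\le(1-\beta_{n+1})(1+\omega_{n+1})d_n+|\beta_{n+1}-\beta_n|\,\|x_n-u\|+|a_{n+1}-a_n|\,\|x_n-Tx_n\|\\
&\le\Big(1-\beta_{n+1}+\frac C{n+1}\Big)d_n+\frac{C\beta_n\Delta}{n+1}.
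\end{aligned}$$
After enlarging $C$, we thus have $d_n\le c_n\beta_n\Delta$, where
$$c_0=C,\qquad c_{n+1}=\Big(1-\beta_{n+1}+\frac C{n+1}\Big)c_n+\frac C{n+1}.$$
Lemma 2.2 gives $c_n\to0$. By (3.12),
$$\|x_n-Tx_n\|\le Ct_n(n+2)^{-1/2}\Delta=o(\varepsilon_n)\Delta,$$
which proves (b). $\square$

*Remark 3.6.* By Theorem 3.1, every invariant method with accuracy $C/n$ has amplification at least $\exp(n/(200C^2))$ for large $n$. This covers the algorithm in Theorem 1.2. If the method is linear, Theorem 3.4 with $S=n$ adds that, for large $n$, some perturbation of relative size at least $n^{-b}$ is multiplied by more than $n$ in one of the iterates. The exponent $b$ depends only on $C$.

*Remark 3.7.* The restriction $L>1$ is essential. For nonexpansive $T$, the Halpern iterates are nonexpansive in the anchor and have residual $O(1/n)$. Our lower bounds do not cover randomized or non-invariant methods, and for $S=2$ a factor of order $\log(1/\varepsilon)$ remains between the bounds of Theorem 3.4 when $\delta\le\varepsilon$.
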